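# Stochastic Steiner Tree Problems with Few Non-Terminals: Lower Bounds and a Parameterized Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-stage stochastic Steiner tree problem (SSTP), a tree containing a root node is bought in advance and later extended to the terminals of a random scenario. Kurz, Mutzel, and Zey asked whether SSTP can be parameterized by the number of non-terminals. We show that it is NP-hard with two scenarios and a single non-terminal, even if second-stage costs are exactly $\sigma$ times the first-stage costs, where $\sigma>1$ is part of the input. This hardness needs $\sigma$ to approach 1. If all costs rise by a factor of at least $\sigma>1$ and each scenario has at most $d$ non-terminals, we solve SSTP in time $2^{\mathcal O(d\sigma/(\sigma-1))}$ times a polynomial. For positive costs, the maximum number of optimal first-stage node sets of such instances is $2^{\Theta(d\sigma/(\sigma-1))}$. For every fixed $\sigma>1$, the directed variant is NP-hard for constant $d$, and the variant without first-stage connectivity is W[1]-hard by $d$.

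## 1 Introduction

The Steiner tree problem (STP) asks for a cheapest tree that connects given terminals in a weighted graph. It is NP-hard [11], but easy at both ends of the range of terminal sets. With few terminals, we can use the algorithm by Dreyfus and Wagner [6]. With few non-terminals, we can try each subset of them and compute a minimum spanning tree, a method that goes back to Hakimi [10].

In the two-stage stochastic Steiner tree problem (SSTP), terminals and future edge costs depend on a random scenario. A first-stage tree has to be bought before the scenario is revealed. It is common to assume that waiting raises prices by an inflation factor. Under this assumption, Gupta et al. [8] gave a constant-factor approximation. Bomze et al. [3] developed an exact algorithm for the variant whose first stage may be disconnected, and Bökler [2] studied series-parallel graphs. See Zey [13] for an overview of both variants.

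Kurz, Mutzel, and Zey [12] carried the Dreyfus-Wagner algorithm over to SSTP. They proved that the problem is fixed-parameter tractable (FPT) by the overall number of terminals. In their conclusion, they suggest that the enumeration of non-terminals might carry over as well. We are not aware of an earlier answer. The closest results concern the two-stage stochastic spanning tree problem, which has no non-terminals and is as hard to approximate as set cover [5,7]. That hardness concerns an unrestricted first stage and uses many scenarios with different cost functions. It says nothing about rising prices, where it is optimal to buy a minimum spanning tree at once.

We determine how far the parameterization by non-terminals can be taken. Let $d$ be the largest number of non-terminals in a scenario, and $s\ge d$ the number of nodes that are non-terminals in some scenario. Suppose that all prices rise by a factor of at least $\sigma>1$, and let $\kappa:=d\sigma/(\sigma-1)$.

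- SSTP is NP-hard for $s=1$ if $\sigma$ is part of the input (Theorem 1).
- SSTP can be solved in time $2^{\mathcal O(\kappa)}$ times a polynomial. For positive costs, at most $2^{8\kappa}$ first-stage node sets are optimal, and $2^{\kappa/22}$ can be (Theorems 2 and 3).
- If $s<4\sigma(\sigma-1)$ and costs are positive, every optimal first stage contains all nodes that are terminals in every scenario. The simple enumeration then works. This threshold is sharp for infinitely many $s$ (Theorem 4).
- For every fixed rational $\sigma>1$, the directed SSTP is NP-hard for $s=\lfloor\sigma\rfloor$, and SSTP without first-stage connectivity is W[1]-hard by $s$ (Theorems 5 and 6).

In all our lower bounds, every price rises by exactly $\sigma$. Hajiaghayi and Mittal [9] recently solved STP in subexponential time, building on manuscripts that refute the exponential time hypothesis. None of our bounds uses that hypothesis.

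## 2 Definitions

Except in Section 6.1, graphs are undirected and connected. An instance of SSTP consists of a graph $G=(V,E)$ with non-negative first-stage costs $c$, a root $r$, and scenarios $(T^k,c^k,p^k)$, $1\le k\le K$. Scenario $k$ has a terminal set $T^k\ni r$, non-negative costs $c^k$, and probability $p^k>0$. A solution consists of a tree $F^0$ containing $r$, possibly without edges, and edge sets $F^k$ such that $F^0\cup F^k$ connects $T^k$. We minimize
$$c(F^0)+\sum_{k=1}^K p^k\,c^k(F^k).$$
In algorithmic statements, all numbers are rational.

An instance has *inflation at least* $\sigma$ if $c^k(e)\ge\sigma c(e)$ for all $e$ and $k$. It has *uniform inflation* $\sigma$ if equality always holds. Throughout, $\sigma>1$ and $\delta:=\sigma-1$.

Let $q_v$ be the probability that node $v$ is a non-terminal. We call $v$ *certain* if $q_v=0$, and *uncertain* otherwise. There are $s$ uncertain nodes. With $d=\max_k|V\setminus T^k|$, we have $\sum_v q_v\le d\le s$.

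A *first stage* is a node set $U\ni r$ for which $G[U]$ is connected. A best solution whose tree $F^0$ spans exactly $U$ buys a minimum spanning tree of $G[U]$, whose cost we denote by $\mathrm{mst}(U)$. In scenario $k$, it buys a cheapest Steiner tree for $T^k$ in the graph $G/U$, where $U$ is contracted to a node $u$. The expected cost of this solution is $\mathrm{cost}(U)$. It can be computed in time $2^d$ times a polynomial by enumerating the non-terminals of each scenario. A first stage is *optimal* if it minimizes $\mathrm{cost}(U)$.

For $X\subseteq V$ and $\lambda\ge0$, let $X_\lambda$ be the set of components of $G[X]$ after deleting all edges with $c(e)>\lambda$. The members of $V_\lambda$ are the *$\lambda$-clusters*. If $G[X]$ is connected, its minimum spanning trees have exactly $|X_\lambda|-1$ edges of cost above $\lambda$. This yields the well-known identity (cf. [4])
$$\mathrm{mst}(X)=\int_0^\infty(|X_\lambda|-1)\,d\lambda, \tag{1}$$
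which holds for multigraphs as well. Finally, $h_X(v)$ is the smallest $\lambda$ for which the $\lambda$-cluster of $v$ meets $X$.

## 3 Lower Bounds for SSTP

We start from an instance of the NP-hard hitting set problem [11]. Given non-empty subsets $B_1,\dots,B_m$ of $A=\{a_1,\dots,a_n\}$, it asks for a smallest subset of $A$ that meets every $B_j$.

Let $w\ge4n$ and $1<\sigma<3/2$. Our graph has the nodes $r,v,a_1,\dots,a_n,b_1,\dots,b_m$ and the following edges:

- $(r,v)$ and all $(v,a_i)$, with cost $w$;
- all $(r,a_i)$, with cost $w+1$;
- all $(a_i,b_j)$ with $a_i\in B_j$, with cost $w+2$.

There are two equally likely scenarios, $T^1=V\setminus\{v\}$ and $T^2=V$, with uniform inflation $\sigma$.

Consider a first stage $U$ with $v\notin U$. Let $x=|U\cap A|$, and let $y$ be the number of nodes $b_j$ outside $U$. The edges at the nodes $b_j$ are the most expensive ones, and $v$ and all $a_i$ are adjacent to $r$. Hence
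$$\mathrm{mst}(U)=x(w+1)+(m-y)(w+2).$$
Before inflation, scenario 2 pays $w+(n-x)w+y(w+2)$. Scenario 1 pays $(n-x)(w+1)+y(w+2)$, since using $v$ would cost $w$ and save only $n-x$. Summing up, we obtain
$$\mathrm{cost}(U)=n(w+1)+m(w+2)+\frac{\sigma w}{2}-\gamma(n-x)+\delta(w+2)y, \tag{2}$$
where $\gamma:=\frac12-\delta(w+\frac12)$.

If $v\in U$, the solution spans $V$ in both scenarios. It then costs at least $\mathrm{mst}(V)=(n+1)w+m(w+2)$. By (2), the first stage $V\setminus\{v\}$ is strictly cheaper, because $n+\sigma w/2<w$. Thus, no optimal first stage contains $v$.

Now choose $w=4n$ and $\delta=1/(10n)$. Then $0<\gamma<1/10$ and $\delta(w+2)>2/5$. If some $b_j$ is missing from $U$, we can add it together with at most one node of $A$, and (2) decreases. Therefore, an optimal $U$ contains every $b_j$. Since $G[U]$ is connected, $U\cap A$ is a hitting set. Conversely, every hitting set forms a first stage together with $r$ and all $b_j$. As $\gamma>0$, the optimal first stages correspond to the minimum hitting sets. We have proved the following theorem.

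**Theorem 1.** *SSTP is strongly NP-hard for instances with two equally likely scenarios, one uncertain node, and uniform inflation $\sigma>1$, where $\sigma$ is part of the input.*

The same graph shows how many optimal first stages a given $\sigma$ permits. Suppose that $\delta\le1/10$. We choose $m=0$, $n=\lfloor1/(10\delta)\rfloor$, and $w=(1-\delta)/(2\delta)\ge4n$. Then $\gamma=0$, so all $2^n$ sets $\{r\}\cup X$ with $X\subseteq A$ are optimal.

Take $d$ copies of this graph and identify their roots. Scenario 1 omits all copies of $v$, and scenario 2 omits nothing. Costs add up over the copies. Hence, there are $2^{dn}$ optimal first stages, and $dn\ge d/(20\delta)\ge\kappa/22$.

If $\delta>1/10$, take a star with center $r$, $d$ leaves, and unit costs. With probability $1/\sigma$ all leaves are terminals, and otherwise none is. All $2^d$ first stages are optimal, and $d>\kappa/11$.

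**Theorem 2.** *For every $\sigma>1$ and integer $d\ge1$, there is an instance with positive costs, two scenarios, $d$ uncertain nodes, and uniform inflation $\sigma$ that has at least $2^{\kappa/22}$ optimal first stages, where $\kappa=d\sigma/(\sigma-1)$.*

## 4 Solving SSTP

We now show that these examples are worst possible, up to the constant in the exponent. Let the instance have positive first-stage costs and inflation at least $\sigma$. Its second-stage costs are otherwise arbitrary. We fix an optimal first stage $U$ and reconstruct it from at most $8\kappa$ questions of the form "is this node in $U$?".

Let $\tau:=(\sigma+1)/2>1$. A node $v$ is *frequent* if $\sigma(1-q_v)\ge\tau$, and *rare* otherwise. We write $R$ for the set of frequent nodes, which includes $r$, and $N$ for the set of rare nodes. A rare node has $q_v>\delta/(2\sigma)$, so $|N|\le2\kappa$.

For $\emptyset\ne X\subseteq V$, let $\varphi(X):=\max_{v\in X}\sigma(1-q_v)$. Then
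$$\varphi(X)\ge\tau\ \text{ if } X\cap R\neq\emptyset,\qquad \varphi(X)\ge1-\sum_{v\in X}q_v\ \text{ if } X\subseteq N. \tag{3}$$

### 4.1 Enlarging the First Stage

Let $U'\supseteq U$ be another first stage. Let $\mathcal C_\lambda$ be the set of $\lambda$-clusters that meet $U'$ but not $U$. We estimate what the scenarios save when $U$ is replaced by $U'$.

Let $F$ be the tree of scenario $k$ in $G/U$. Let $Z$ consist of $u$ and the nodes of $F$ in $U'\setminus U$. A minimum spanning tree $F'$ of $F/Z$ with respect to $c$ is a feasible second stage for $U'$. Apply (1) to $F$ and to $F/Z$. It follows that $c(F\setminus F')$ is the integral over $\lambda$ of the following number: the components of $F$, restricted to edges with $c(e)\le\lambda$, that meet $Z$ and avoid $u$.

A cluster $C\in\mathcal C_\lambda$ contains such a component whenever $C\cap U'$ contains a terminal of the scenario. This happens with probability at least $\varphi(C\cap U')/\sigma$. Moreover, the scenario saves $c^k(F\setminus F')\ge\sigma c(F\setminus F')$. Since $U$ is optimal, we obtain
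$$\mathrm{mst}(U')-\mathrm{mst}(U)\ \ge\ \int_0^\infty\sum_{C\in\mathcal C_\lambda}\varphi(C\cap U')\,d\lambda. \tag{4}$$
In particular, the choice $U'=U\cup\{x\}$ gives
$$c(e)\ge\tau\,h_U(x)\quad\text{for every edge $e$ between $U$ and a node } x\in R\setminus U. \tag{5}$$

Next, run Kruskal's algorithm on $(G,c)$, breaking ties in a fixed way. We call its current components *blocks*. When an edge of cost $t$ is processed, each block lies within a $t$-cluster and is a union of $\lambda$-clusters for every $\lambda<t$. For a block $Q$ that is merged with another block at cost $t$, define
$$\omega(Q):=\int_0^t\bigl|\{C\in Q_\lambda: C\cap R\ne\emptyset\}\bigr|\,d\lambda.$$

Suppose that $Q$ avoids $U$ and that the merging edge leads to $U$. For $U'=U\cup Q$, the left-hand side of (4) is at most $t+\mathrm{mst}(Q)=\int_0^t|Q_\lambda|\,d\lambda$. Further, $\mathcal C_\lambda=Q_\lambda$ for $\lambda<t$. A rare node $v$ lies in a cluster without frequent nodes only for $\lambda<h_R(v)$. Hence, (3) and (4) yield
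$$(\tau-1)\,\omega(Q)\ \le\sum_{v\in Q\cap N}q_v\,h_R(v). \tag{6}$$
This inequality can be tested without knowing $U$. It fails if $Q\subseteq R$.

### 4.2 Reconstructing the First Stage

The *status* of a node says whether it belongs to $U$. A block is *pure* if all its nodes have the same status, and *mixed* otherwise.

We first ask for the status of every rare node. Then we follow Kruskal's algorithm and maintain two pieces of information: which blocks are mixed, and the status of every node in a mixed block. The status of a pure block may be unknown, unless it contains a rare node. Let an edge $e$ of cost $t$ merge two blocks.

*Case 1: Both blocks are mixed.* There is nothing to do.

*Case 2: Exactly one block is pure.* It suffices to find the status of the endpoint $y$ of $e$ in the pure block. We know it if $y$ is rare, so let $y$ be frequent.

Let $I$ be the set of nodes of $U$ in mixed blocks before the merge. Let $O$ be the set of nodes outside $U$ that are rare or lie in such a block. We know both sets. Every node $x\notin U\cup O$ is frequent and lies in a block that avoids $U$, so $h_U(x)\ge t$. By (5), no edge of cost below $\tau t$ joins such a node to $U$.

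Therefore, if $G-O$ has a path from $I$ to $y$ whose edges all cost less than $\tau t$, we conclude that $y\in U$. Otherwise, we ask for the status of $y$.

*Case 3: Both blocks are pure.* If both contain rare nodes, we know both statuses. In general, the union can only be mixed if one block avoids $U$ and the other lies in $U$. The former block then satisfies (6), and so it contains a rare node.

Thus, the union is pure if neither block contains a rare node. Suppose that exactly one block $Q$ does. If $Q$ violates (6), the union is again pure. Otherwise, we ask for the status of one node of the other block, and then we know both statuses.

In the end, $V$ is the only block. If it is mixed, we know $U$. If it is pure, then $U=V$ because $r\in U$.

### 4.3 Counting the Questions

Edge costs may differ by many orders of magnitude. We therefore derive one inequality for each bound $\mu>0$ on the costs, multiply it by $\mu^{-2}$, and integrate over $\mu$. Since $\int_t^\infty t\mu^{-2}\,d\mu=1$, this turns sums of costs into cardinalities.

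**Questions in Case 3.** The blocks $Q\subseteq N$ that cause a question are pairwise disjoint, since each is merged with frequent nodes. There are at most $|N|\le2\kappa$ of them.

Let $Q_1,\dots,Q_b$ be the other blocks that cause a question, and $t_1,\dots,t_b$ the costs of their merges. Each of these merges joins two blocks that meet $R$. For $\lambda<t_i$, the number of $\lambda$-clusters in $Q_i$ that meet $R$ is one plus the number of merges inside $Q_i$ that have cost above $\lambda$ and join two blocks meeting $R$. Consequently,
$$\omega(Q_i)\ge\sum_{j:\,Q_j\subseteq Q_i}t_j.$$

Fix $\mu$, and consider the inclusion-maximal blocks among those $Q_i$ with $t_i\le\mu$. They are pairwise disjoint, and their nodes satisfy $h_R(v)\le\mu$. Summing (6) over them gives
$$(\tau-1)\sum_{i:\,t_i\le\mu}t_i\ \le\sum_{v\in N:\,h_R(v)\le\mu}q_v\,h_R(v).$$
Integration yields $(\tau-1)b\le\sum_vq_v\le d$, and hence $b\le2\kappa$. Altogether, Case 3 asks at most $4\kappa$ questions.

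**Questions in Case 2.** Let $g(\lambda)\ge 0$ be $|U_\lambda|$ minus the number of $\lambda$-clusters that meet $U$. Fix $\mu$, and let $U'$ be the union of all $\mu$-clusters that meet $U$. This set is a first stage.

For $\lambda\ge\mu$, we have $|U'_\lambda|\le|U_\lambda|$ and $\mathcal C_\lambda=\emptyset$. For $\lambda<\mu$, the set $U'$ is a union of $\lambda$-clusters, so $|U'_\lambda|-|U_\lambda|=|\mathcal C_\lambda|-g(\lambda)$. By (1) and (4),
$$\int_0^\mu\Bigl(g(\lambda)+\sum_{C\in\mathcal C_\lambda}(\varphi(C)-1)\Bigr)d\lambda\le0.$$
Let $\rho_\mu(\lambda)$ count the members of $\mathcal C_\lambda$ that meet $R$. A rare node $v$ lies in a member of $\mathcal C_\lambda$ only if $\lambda<h_U(v)\le\mu$. Using (3), we get
$$\int_0^\mu g(\lambda)\,d\lambda+(\tau-1)\int_0^\mu\rho_\mu(\lambda)\,d\lambda\ \le\sum_{v\in N\setminus U:\,h_U(v)\le\mu}q_v\,h_U(v). \tag{7}$$
We charge the negative answers to the second integral and the positive answers to the first.

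Suppose that a question about $y$, asked at cost $t\le\mu$, is answered negatively. The block of $y$ avoids $U$ and is merged with a mixed block, so $h_U(y)=t$. For every $\lambda<t$, the $\lambda$-cluster of $y$ lies in this block and is counted by $\rho_\mu(\lambda)$. The blocks of different such questions are disjoint, since a node in a mixed block never returns to a pure one. Hence, each such question contributes $t$ to the second integral.

Call a positively answered question, asked at cost $t$, *active* at $\lambda$ if $t\le\lambda<\tau t$. We claim that at most $g(\lambda)$ questions are active at $\lambda$.

Let $y_1,\dots,y_j$, $j\ge1$, be the nodes of the active questions in one $\lambda$-cluster $C$, in the order of asking. The block of $y_1$ was merged with a mixed block, which contains a node $y_0\in U\cap C$. When we asked about $y_i$, the nodes $y_0,\dots,y_{i-1}$ belonged to $I$. No path in $G-O$ with edge costs at most $\lambda$ joined them to $y_i$, for otherwise we would not have asked. Since $G[U]$ is a subgraph of $G-O$, the nodes $y_0,\dots,y_j$ lie in $j+1$ different members of $U_\lambda$. Thus $C$ contributes at least $j$ to $g(\lambda)$, which proves the claim.

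Let $n_+$ and $n_-$ be the numbers of positive and negative answers. By the claim,
$$\int_0^\infty\mu^{-2}\int_0^\mu g(\lambda)\,d\lambda\,d\mu=\int_0^\infty\frac{g(\lambda)}{\lambda}\,d\lambda\ \ge\ n_+\ln\tau.$$
Integrating (7) therefore gives $n_+\ln\tau+(\tau-1)n_-\le d$. As $\tau-1\ge\ln\tau\ge(\tau-1)/\tau$, we have $n_++n_-\le d\tau/(\tau-1)\le2\kappa$.

**The algorithm.** Including the initial questions about rare nodes, we ask at most $8\kappa$ questions. We run the reconstruction on every sequence of $\lfloor8\kappa\rfloor$ answers. A run is discarded if it needs more answers, meets contradictory statuses, or does not return a first stage. Each run takes polynomial time, and each optimal first stage is returned by some run. Evaluating a candidate takes time $2^d\le2^\kappa$ times a polynomial.

If some first-stage costs are zero, we add $\varepsilon$ to all first-stage costs and $\sigma\varepsilon$ to all second-stage costs. For a small enough $\varepsilon>0$ of polynomial encoding length, every optimum of the new instance is optimal for the old one. The following theorem collects these results.

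**Theorem 3.** *Consider SSTP instances with inflation at least $\sigma>1$ and at most $d$ non-terminals per scenario, and let $\kappa=d\sigma/(\sigma-1)$. They can be solved in time $2^{9\kappa}$ times a polynomial in the input size. If all first-stage costs are positive, there are at most $2^{8\kappa}$ optimal first stages, and they can be listed in the same time. In particular, SSTP is FPT by $d$ for every fixed $\sigma>1$.*

## 5 Improvements

The direct analogue of the deterministic algorithm puts all certain nodes into the first stage and tries the $2^s$ subsets of the others. We now determine how much inflation makes this correct. The idea of buying the tree of a random scenario in advance is borrowed from boosted sampling [8].

Let costs be positive and inflation at least $\sigma$. Suppose that an optimal first stage $U$ misses a non-empty set $Y$ of certain nodes. Let $D^k$ be the smallest subtree of the tree of scenario $k$ that contains $u$ and $Y$. Let $X^k$ be the set of its other nodes, all of which are uncertain.

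Contract $Y\cup\{u\}$ in $D^k$, and take a minimum spanning tree $H^k$ with respect to $c$, rooted at the contracted node. Let $m_v^k$ be the cost $c$ of the parent edge of $v\in X^k$ in $H^k$, and let $m_v^k=0$ for all other uncertain $v$. Finally, let $f^k:=c(D^k)-c(H^k)$.

Every edge $e$ of $D^k$ lies on a path from $u$ to $Y$. Therefore, $D^k-e$ is connected after the contraction, and $f^k\ge c(e)$. In particular, $f^k>0$ and $m_v^k\le f^k$.

Now add $D^j$ to the first stage, at cost $f^j+\sum_v m_v^j$. Scenario $k$ can then drop $D^k\setminus H^k$ and the parent edges of the nodes in $X^j\cap X^k$. Writing $\mathbb E$ for the average over the scenarios, the optimality of $U$ implies
$$f^j+\sum_v m_v^j\ \ge\ \sigma\,\mathbb E[f]+\sigma\sum_{v\in X^j}\mathbb E[m_v].$$
We divide by $f^j$ and average over $j$. With $\theta_v:=\mathbb E[m_v/f]$, this gives
$$1+\sum_v\theta_v\ \ge\ \sigma\,\mathbb E[f]\,\mathbb E[1/f]+\sigma\sum_v\mathbb E[m_v]\,\mathbb E[\mathbf 1_{v\in X}/f].$$
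By the Cauchy-Schwarz inequality and $m_v\le f$,
$$\mathbb E[f]\,\mathbb E[1/f]\ge1,\qquad \mathbb E[m_v]\,\mathbb E[\mathbf 1_{v\in X}/f]\ge\bigl(\mathbb E\sqrt{m_v/f}\,\bigr)^2\ge\theta_v^2.$$
Hence $\sigma-1\le\sum_v(\theta_v-\sigma\theta_v^2)\le s/(4\sigma)$, that is, $s\ge4\sigma(\sigma-1)$.

The following example meets this bound. For an integer $M\ge3$, join $r$ to a node $x$ by $M$ internally disjoint paths, each with $M-2$ inner nodes and unit edge costs. There are $M$ equally likely scenarios with uniform inflation $\sigma$. The terminals of scenario $k$ are the nodes of the $k$-th path. Thus $x$ is certain and $s=M(M-2)$.

Suppose that $s>4\sigma(\sigma-1)$, which is equivalent to $\sigma<M/2$. The first stage $\{r\}$ has cost $\sigma(M-1)$. A first stage containing $x$ contains a whole path. Every inner node of another path adds at least $\min\{1,\sigma/M\}=\sigma/M$ to its cost. This cost therefore exceeds $\sigma(M-1)$ by at least
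$$(M-1)+\frac{\sigma}{M}(M-1)(M-2)-\sigma(M-1)=(M-1)\Bigl(1-\frac{2\sigma}{M}\Bigr)>0.$$

**Theorem 4.** *If costs are positive, inflation is at least $\sigma>1$, and $s<4\sigma(\sigma-1)$, then every optimal first stage contains all certain nodes. Conversely, let $s=M(M-2)$ for an integer $M\ge3$, and let $\sigma>1$ satisfy $s>4\sigma(\sigma-1)$. Then there is an instance with unit costs, $s$ uncertain nodes, and uniform inflation $\sigma$ in which no optimal first stage contains all certain nodes.*

## 6 Extensions

### 6.1 Directed SSTP

In the directed SSTP, $F^0$ is an arborescence rooted at $r$, and $F^0\cup F^k$ must contain a directed path from $r$ to each node of $T^k$. The algorithm of [12] extends to this variant. We show that ours does not, unless P = NP.

Fix $\sigma$, and let $s=\lfloor\sigma\rfloor$. We use $K=s+1$ equally likely scenarios with uniform inflation $\sigma$. An edge bought in one scenario contributes $\pi:=\sigma/K$ times its first-stage cost, and $1/2\le\pi<1$.

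Given a hitting set instance, we create the nodes $r$, $a_i$, and $b_j$ as in Section 3. They are all certain. For $1\le k\le s$, we add a node $v_k$ that is a terminal only in scenario $k$. The directed edges are:

- all $(r,v_k)$, with cost $W>n/(1-\pi)$;
- all $(v_k,a_i)$, with cost $0$;
- all $(r,a_i)$, with cost $1$;
- all $(a_i,b_j)$ with $a_i\in B_j$, with cost $W'>n/\delta$.

Buying exactly the certain nodes in the first stage gives a solution of cost $s\pi W+mW'+n$.

The edge $(r,v_k)$ contributes $\pi W$ if it is bought only in scenario $k$, and at least $W$ otherwise. The edges entering $b_j$ contribute at least $W'$, and at least $\sigma W'$ if $b_j$ is not in the first stage. By the choice of $W$ and $W'$, an optimal solution reaches $v_k$ only in scenario $k$, and its first stage contains every $b_j$.

The nodes of $A$ in this first stage form a hitting set, and each of them costs 1. Every other node of $A$ costs $\pi$, since it has to be paid for only in scenario $K$. Conversely, every hitting set yields such a solution. A hitting set of size $x$ thus corresponds to the cost $s\pi W+mW'+\pi n+(1-\pi)x$, which increases with $x$.

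**Theorem 5.** *For every fixed rational $\sigma>1$, the directed SSTP with uniform inflation $\sigma$ is NP-hard on acyclic graphs with $\lfloor\sigma\rfloor$ uncertain nodes.*

### 6.2 SSTP without a Connected First Stage

We return to undirected graphs and allow $F^0$ to be any edge set, as in [3].

We reduce from the disjoint shortest paths problem. Its input is a connected unweighted graph $H$ with $n$ nodes, and pairs $(a_1,b_1),\dots,(a_\ell,b_\ell)$. It asks for node-disjoint shortest $a_i$-$b_i$-paths, and it is W[1]-hard by $\ell$ [1, Proposition 1]. Equivalently, it asks for disjoint paths with at most $D:=\sum_i\mathrm{dist}_H(a_i,b_i)$ edges in total.

We use $K=\ell+\lceil2\sigma\rceil$ equally likely scenarios with uniform inflation $\sigma$. Let
$$\pi=\sigma/K\le1/2,\qquad L=2K+1,\qquad w>D/\min\{\pi,\delta\},\qquad\Lambda=2\sigma w.$$

The *core* consists of $H$, with edge costs $\Lambda+1$, and a root $r$ joined to every node of $H$ at cost $\Lambda$. Let $z_i^k=b_i$ if $i=k$, and $z_i^k=a_i$ otherwise. For all $i$ and $k$, we add a path from $r$ to $z_i^k$ with $L$ new inner nodes and edge costs $w$. We call it a *chain* of scenario $k$. The set $T^k$ consists of the core nodes and the inner nodes of the chains of scenario $k$. Hence $s=K\ell L=\mathcal O(\ell^3)$ for fixed $\sigma$. Let
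$$\Gamma:=\sigma\ell(L+1)w+\Lambda(n-\ell).$$

Suppose that the disjoint paths exist. In the first stage, we buy them and the root edges of all other nodes of $H$. Each scenario buys its own chains. This costs $\Gamma+D$.

Conversely, consider an optimal solution of cost at most $\Gamma+D$. At least $L$ edges of each chain of scenario $k$ belong to $F^0\cup F^k$, and each contributes at least $\pi w$.

Suppose that such a chain lies completely in $F^0\cup F^j$ for some $j\ne k$. Then $L$ of its edges contribute at least $2\pi w$ each. Instead, we could buy $L$ of its edges in scenario $k$ only, and buy the root edge parallel to the chain in the first stage. This would save at least $\pi Lw-\Lambda>0$. Thus, a scenario can link core nodes only by core edges and by its own chains.

Let the core edges in $F^0$ split the core into $\nu+1$ components, and let $\eta$ of these edges belong to $H$. Let $\alpha_k\le\ell$ be the number of complete chains in $F^0\cup F^k$, and $\beta_k$ the number of core edges in $F^k$. Feasibility requires $\alpha_k+\beta_k\ge\nu$. The cost exceeds $\Gamma$ by at least
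$$\Delta:=\eta+\Lambda(\ell-\nu)+\pi\sum_{k=1}^K\bigl(w(\alpha_k-\ell)+\Lambda\beta_k\bigr).$$

- If $\nu<\ell$, each summand is at least $w(\nu-\ell)$, so $\Delta\ge(\Lambda-\sigma w)(\ell-\nu)>D$.
- If $\nu>\ell$, each summand is at least $\Lambda(\nu-\ell)$, so $\Delta\ge\delta\Lambda(\nu-\ell)>D$.
- If $\nu=\ell$, each summand is at least $(\Lambda-w)\beta_k$, so $\Delta\ge\eta+\pi w\sum_k\beta_k$.

It follows that $\nu=\ell$, all $\beta_k=0$, and $\eta\le D$. In every scenario $k$, the $\ell$ chains alone link the $\ell+1$ components. Therefore, $r,z_1^k,\dots,z_\ell^k$ lie in different components.

Comparing scenario $K$ with scenario $i\le\ell$ shows that $a_i$ and $b_i$ lie in the same component. These $\ell$ components are distinct and avoid $r$, so they only use edges of $H$. They contain the required paths, with at most $\eta\le D$ edges in total.

**Theorem 6.** *For every fixed rational $\sigma>1$, SSTP with uniform inflation $\sigma$ and an arbitrary first-stage edge set is W[1]-hard, parameterized by the number of uncertain nodes plus the number of scenarios.*

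## 7 Conclusion and Outlook

Unless P = NP, the number of non-terminals alone does not make SSTP tractable. It does so as soon as all prices rise by a fixed factor above 1. Under standard assumptions, this needs both an undirected graph and a connected first stage.

The exponent $d\sigma/(\sigma-1)$ is optimal up to a constant factor for listing all optimal first stages. Theorem 2 does not rule out a faster algorithm that finds only one of them, and we leave this question open. It is also open whether the variant of Section 6.2 can be solved in polynomial time when both $s$ and $\sigma$ are fixed.
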